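# Sharp Limits on the Dirichlet Hyperparameter in Variational Selection of the Number of Mixture Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Yang showed that maximizing the mean-field evidence lower bound (ELBO) recovers the order $K^*$ of an exponential-family mixture for each fixed value $\phi$ of the symmetric Dirichlet hyperparameter. We determine how far the restriction to a fixed $\phi$ can be lifted. We consider identifiable mixtures whose true component parameters are interior to a compact convex subset of $\mathbb R^m$, with a fixed bound $K_{\max}$ on the order. For $K_{\max}\ge3$, a deterministic sequence $\phi_n$ gives consistency at every truth if and only if $\log^+(1/\phi_n)=o(n)$ and $\limsup\phi_n/\log n$ is at most an explicit constant. Tuning $\phi$ by the ELBO itself can be inconsistent. If the true weights have least common denominator $D$, with $K^*<D\le K_{\max}$ and $m(D-K^*)<K^*-1$, the tuned rule converges to $D$. Outside this case and its boundary $m(D-K^*)=K^*-1$, it is consistent. For Gaussian location mixtures with up to $\sqrt n$ fitted components and $\phi_n\gg\log n$, the selected order is governed by Diophantine approximation of the weights. For two weights in the golden ratio and $\log n\ll\phi_n\le n^{4/5}$, it is a Fibonacci number with probability tending to one.

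*Keywords:* Finite mixtures; Order selection; Evidence lower bound; Empirical Bayes; Diophantine approximation.

## 1 Introduction

A Bayesian model selection criterion obtains its complexity penalty from the prior. In a regular model, a fixed smooth positive prior affects only the constant term of that penalty. In a finite mixture, the prior on the weights affects the leading term. Wang and Yang (2024) quantified this for the mean-field ELBO. With $m$-dimensional components and a symmetric Dirichlet prior with parameter $\phi$, each redundant component costs $\min\{\phi,(m+1)/2\}\log n$. Hence every fixed $\phi>0$ selects the true order in the limit.

Their simulations show that the choice of $\phi$ matters in finite samples, and they discuss the limits $\phi\to0$ and $\phi\to\infty$ informally. Since every fixed value works, it is tempting to let $\phi$ depend on $n$, or to choose it by maximizing the ELBO, as in variational EM (Blei et al., 2003).

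The second option can fail on a very simple truth. Take three unit-variance Gaussian components on the line with weights $(\frac14,\frac14,\frac12)$. The three-component model has five parameters and pays $\frac52\log n$ at best. The same density is also a mixture of four *equally weighted* components, two of which coincide. Sending $\phi$ to infinity fixes those weights at no cost, so the four-component model pays only $2\log n$. This paper identifies when such failures occur and proves consistency on the other side of each threshold.

### 1.1 Related literature

Watanabe and Watanabe (2006, 2007) found the transition at $\phi=(m+1)/2$. They introduced the two trial configurations, emptying and splitting, on which our lower bounds are based. Wang and Yang (2024) proved the matching upper bound. Pham, Le and Ho (2026) obtained weak limits of the variational estimator below, at and above the transition. Their envelope for the profiled ELBO is a fixed-$\phi$ counterpart of our Lemmas 7(a) and 8(a). These results keep $\phi$ and the fitted order fixed, as does the analysis of the exact posterior by Rousseau and Mengersen (2011).

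Empirical Bayes is known to produce degenerate priors in other problems (Scott and Berger, 2010; Petrone et al., 2014). Rizzelli et al. (2024) study the limit of the marginal-likelihood maximizer, including in overfitted mixtures. To our knowledge, the dependence of the selected order on the arithmetic of the weights has not been described.

### 1.2 Our contributions

We first extend the leading-order ELBO expansion of Wang and Yang to a statement that is uniform in $\phi$ (Theorem 1). From it we obtain the exact range of deterministic hyperparameters that are consistent at every truth (Corollary 3). We then characterize, up to one boundary case, the truths at which the tuned rule fails (Theorem 4). The failure persists under a sufficiently heavy-tailed hyperprior, and on neighborhoods wider than $n^{-1/2}$ (Corollary 5). Finally, for Gaussian location mixtures, we find how fast the selected order diverges when $\phi$ is too large (Theorem 6).

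Section 2 sets up the problem, Section 3 states the results, and Section 4 gives examples. The supplement contains a discussion, the technical tools and all proofs.

## 2 Background

### 2.1 Notation

We write $\mathrm{KL}$ for Kullback–Leibler divergence, $\log^+x=\max(\log x,0)$, and $\kappa=(m+1)/2$. The positive constants $c,C$ may change between lines and never depend on $n$.

The components have densities $g(x;\eta)=\exp\{\eta^\top T(x)-T_0(x)-A(\eta)\}$ with $\eta\in\Omega\subset\mathbb R^m$. The set $\Theta_K$ consists of the parameters $\theta=(w_k,\eta_k)_{k\le K}$, with density $p_\theta=\sum_kw_kg(\cdot;\eta_k)$. The data $X_1,\dots,X_n$ are i.i.d. from $p^*=\sum_{j\le K^*}w_j^*g(\cdot;\eta_j^*)$, whose atoms are distinct and whose weights are positive. Its mixing measure is $G^*$. Put
$$\ell_n(\theta)=\sum_i\log\frac{p_\theta(X_i)}{p^*(X_i)},\qquad h^2(\theta)=\int(\sqrt{p_\theta}-\sqrt{p^*})^2 .$$

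### 2.2 Variational selection with a free hyperparameter

The weights have the prior $\mathrm{Dir}(\phi,\dots,\phi)$. For $\phi=\infty$ this means the point mass at the uniform vector $u_K$. Let $\mathcal L_K(\phi)$ be the global maximum of the ELBO over product laws $q_\theta\otimes q_{S^n}$ of the parameters and the latent labels, **minus** $\log p^*(X^n)$. The subtraction does not affect selection. We study
$$\widehat K(\phi)=\operatorname*{argmax}_{K\le K_{\max}}\mathcal L_K(\phi),\qquad \widetilde K=\operatorname*{argmax}_{K\le K_{\max}}\ \sup_{0<\phi\le\Phi_n}\mathcal L_K(\phi),$$
where $\Phi_n\in[1,\infty]$ is a deterministic cap and ties go to the smallest order.

Let $D$ be the least positive integer with $Dw^*\in\mathbb Z^{K^*}$, and let $D=\infty$ if there is none. Always $D\ge K^*$. A *split* is a vector $s=(s_1,\dots,s_{K^*})$ of positive integers, with size $|s|=\sum_js_j$. For $K\ge K^*$ define
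$$V_K=\min_{|s|=K}\ K\cdot\mathrm{KL}(s/K\,\|\,w^*).$$
Then $V_K\ge0$, with equality exactly when $D$ divides $K$.

## 3 Theoretical Results

### 3.1 Assumptions

**Assumption P.** Under the prior, the $\eta_k$ are i.i.d. and independent of the weights. Their density $\pi$ on $\Omega$ is bounded above and below by positive constants.

**Assumption A.**

1. The set $\Omega$ is compact, convex and contained in the interior of the natural parameter space. The true atoms lie in the interior of $\Omega$.
2. The matrix $\nabla^2A$ is positive definite on $\Omega$.
3. The bound $K_{\max}$ is fixed, and $K^*\le K_{\max}$.
4. A mixture with at most $K_{\max}$ components has density $p^*$ only if its mixing measure is $G^*$.

Compared with Wang and Yang, we add convexity and interiority. We do not need their inverse Wasserstein inequality, a smooth prior, or any hypothesis on the likelihood ratio.

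### 3.2 An expansion of the ELBO that is uniform in $\phi$

For $K\ge K^*$, let $\lambda_K(\phi)=\kappa K^*-\frac12+(K-K^*)(\phi\wedge\kappa)$ be the coefficient of Wang and Yang. Define
$$\Lambda_K(\phi)=\lambda_K(\phi)\log n+(K^*-1)\log^+\frac1\phi-\frac{K-1}2\log^+(\phi\wedge n)+V_K\,(\phi\wedge n).$$
Note that $\Lambda_K(\phi)\ge\frac m2\log n-C$ for every $\phi$.

**Theorem 1 (Uniform expansion).** *Suppose Assumptions P and A hold, and $K^*\le K\le K_{\max}$.*

*(i) For every sequence $\varepsilon_n\to0$, we have $\mathcal L_K(\phi)=-(1+o_P(1))\Lambda_K(\phi)$ uniformly over the $\phi\in(0,\infty]$ with $\Lambda_K(\phi)\le\varepsilon_nn$.*

*(ii) For every $\varepsilon>0$ there is $c>0$ such that, with probability tending to one, $\mathcal L_K(\phi)\le-cn$ for all $\phi$ with $\Lambda_K(\phi)\ge\varepsilon n$.*

*For $K<K^*$, the bound in (ii) holds for all $\phi$.*

Wang and Yang base their discussion of extreme $\phi$ on a constant that behaves like $(K-1)\log\phi$ near zero and like $K\phi\log K$ near infinity. Theorem 1 shows what remains after cancellation with the other terms. Near zero the coefficient is $K^*-1$, which is the same for all $K\ge K^*$. Near infinity the term $K\phi\log K$ cancels and leaves the penalty $V_K\phi$, which need not be monotone in $K$.

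### 3.3 Deterministic hyperparameters

Put $\Delta_K=\min_{\theta\in\Theta_K}\mathrm{KL}(p^*\|p_\theta)$.

**Theorem 2 (Limit of the selected order).** *Suppose Assumptions P and A hold, and let $\phi_n\in(0,\infty]$ be deterministic. Each conclusion below holds with probability tending to one.*

*(a) If $n^{-1}\log(1/\phi_n)\to\sigma\in(0,\infty]$, then $\widehat K(\phi_n)$ minimizes $\Delta_K+\sigma(K-1)$ over $K\le K_{\max}$. For $\sigma=\infty$ this means $\widehat K(\phi_n)=1$.*

*(b) If $\log^+(1/\phi_n)=o(n)$ and $\phi_n/\log n\to\tau\in[0,\infty)$, then $\widehat K(\phi_n)$ minimizes $\kappa K+\tau V_K$ over $K^*\le K\le K_{\max}$.*

*(c) If $\phi_n/\log n\to\infty$ and $D\le K_{\max}$, then $\widehat K(\phi_n)=D$.*

**Corollary 3 (The exact consistency window).** *Let $K_{\max}\ge3$. Suppose P, A2 and the conditions on $\Omega$ in A1 hold, and that mixtures with at most $K_{\max}$ components are identifiable. For deterministic $\phi_n$, the rule $\widehat K(\phi_n)$ is consistent at every truth satisfying A1 and A3 if and only if*
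$$\log^+\frac1{\phi_n}=o(n)\quad\text{and}\quad\limsup_n\frac{\phi_n}{\log n}\le\tau_0:=\frac{m+1}{2}\Big/\log\frac{K_{\max}^{K_{\max}}}{4(K_{\max}-1)^{K_{\max}-1}} .$$

Thus $\phi_n$ may decay at any subexponential rate, but it may grow only logarithmically.

### 3.4 Hyperparameters chosen by the data

**Theorem 4 (ELBO tuning).** *Suppose Assumptions P and A hold, and $\log(\Phi_n\wedge n)/\log n\to\alpha\in[0,1]$.*

*(i) If $K^*<D\le K_{\max}$ and $\alpha(D-1)>(m+1)(D-K^*)$, then $\mathbb P(\widetilde K=D)\to1$.*

*(ii) If $D=K^*$, or $D>K_{\max}$, or $\alpha(D-1)<(m+1)(D-K^*)$, then $\mathbb P(\widetilde K=K^*)\to1$.*

*In the remaining case of equality, $\mathbb P(\widetilde K\in\{K^*,D\})\to1$.*

Without a cap, $\alpha=1$, and the inequality in (i) becomes $m(D-K^*)<K^*-1$. The next result shows that the failure requires neither optimization over $\phi$ nor exactly rational weights.

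**Corollary 5 (Robustness of the failure).** *Suppose Assumptions P and A hold, and $K^*<D\le K_{\max}$.*

*(a) Give the weights the fixed prior $\int\mathrm{Dir}(\phi,\dots,\phi)\,H(d\phi)$, where $H$ is a probability measure with $H([t,\infty))\ge ct^{-\rho}$ for $t\ge1$. If $2\rho<K^*-1-m(D-K^*)$, then ELBO maximization selects more than $K^*$ components with probability tending to one.*

*(b) Let $\Phi_n=\infty$. Generate the $n$th sample with the same atoms and with weights within distance $n^{-b}$ of $w^*$. If $\kappa(D-K^*)/(D-1)<b\le\frac12$, then $\mathbb P(\widetilde K>K^*)\to1$.*

Wang and Yang extend their theorem to weight priors whose density ratio to a fixed Dirichlet prior is bounded above and below. Part (a) shows that consistency does not extend to all mixtures of symmetric Dirichlet priors.

### 3.5 The selected order beyond the window

When many orders are available, a large $\phi$ leads the ELBO to search for good rational approximations of $w^*$. For $K^*\ge2$, put $d=K^*-1$ and
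$$\delta_K=\min_{s\in\mathbb Z^{K^*},\ \sum_js_j=K}\|s/K-w^*\|,\qquad M_n=\min\Big\{\Big(\frac{\phi_n}{\log n}\Big)^{\frac d{2d+2}},\Big(\frac n{\log n}\Big)^{\frac d{3d+2}}\Big\}.$$
The vector $w^*$ is *badly approximable* if $\inf_KK^{1+1/d}\delta_K>0$.

**Theorem 6 (Diophantine regime).** *Let the components be $\mathcal N(\eta,I_m)$, and suppose P and A1 hold. Let $K^*\ge2$ and $K_{\max}=\lfloor\sqrt n\rfloor$. Let $\phi_n\in(0,\infty]$ be deterministic with $\phi_n/\log n\to\infty$, and write $\widehat K=\widehat K(\phi_n)$.*

*(i) If $D<\infty$, then $\mathbb P(\widehat K=D)\to1$.*

*(ii) For Lebesgue-almost every $w^*$, $\log\widehat K/\log M_n\to1$ in probability. For badly approximable $w^*$, there are $c,C$ with $\mathbb P(cM_n\le\widehat K\le CM_n)\to1$.*

*(iii) If $K^*=2$, $w_1^*=(\sqrt5-1)/2$ and $\phi_n\le n^{4/5}$, then with probability tending to one $\widehat K$ is a Fibonacci number of order $(\phi_n/\log n)^{1/4}$.*

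## 4 Examples

**Example 1 (Three Gaussian components).** Let $p^*=\frac14\mathcal N(-3,1)+\frac14\mathcal N(0,1)+\frac12\mathcal N(3,1)$, with a uniform prior on $\Omega=[-5,5]$ and $K_{\max}=4$. Here $V_3=\log(32/27)$ and $V_4=0$. Every fixed $\phi$ selects three components in the limit, whereas uncapped tuning selects four. Along $\phi_n=\tau\log n$, the limit switches from three to four at $\tau=1/\log(32/27)\approx5.89$.

**Example 2 (One component of double weight).** Let $w^*=(2,1,\dots,1)/(K^*+1)$ with $2\le K^*<K_{\max}$, in any family satisfying the assumptions. Uncapped tuning is consistent if $K^*\le m$ and inconsistent if $K^*\ge m+2$. A half-Cauchy hyperprior fails if $K^*\ge m+4$. The cap $\Phi_n=n^\alpha$ with $\alpha\le1$ fails if $\alpha>(m+1)/K^*$. So for Gaussian location mixtures, no fixed power of $n$ is a safe cap for all orders.

---

# Supplementary Material

## A Discussion

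For fixed $K_{\max}$, Theorem 4 gives a simple remedy: tuning is consistent at every truth satisfying the assumptions whenever $\Phi_n=n^{o(1)}$. No lower cutoff on $\phi$ is needed.

Our results concern the global maximum of the ELBO. They do not cover local optima of coordinate ascent or the exact evidence. The equality case of Theorem 4 depends on terms below order $\log n$ and is left unresolved.

## B Technical highlights

Let $r=(r_{ik})$ be an $n\times K$ stochastic matrix, with column sums $N=(n_1,\dots,n_K)$, and put $v=N/n$. For any $q_\theta$, the optimal label law is a product over observations, so it is described by such a matrix. Optimizing $q_\theta$ for fixed $r$ gives $\mathcal L_K(\phi)=\max_rF(r,\phi)$, where
$$F(r,\phi)=\log\mathbb E_\phi\prod_kw_k^{n_k}+\sum_k\log\int_\Omega e^{f_k}\pi-\sum_{i,k}r_{ik}\log r_{ik}-\log p^*(X^n).$$
Here $f_k(\eta)=\sum_ir_{ik}\log g(X_i;\eta)$, and $\mathbb E_\phi$ is expectation under the Dirichlet prior. The maximum exists by continuity. The optimal parameter factors are $\mathrm{Dir}(N+\phi)$ and $q_k\propto e^{f_k}\pi$.

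Define the nonnegative penalty
$$J(N)=\sum_kn_k\log v_k-\log\mathbb E_\phi\prod_kw_k^{n_k}+\frac m2\sum_k\log(1+n_k).$$
The first lemma places all dependence on $\phi$ in $J$.

**Lemma 7.** *The following hold with constants independent of $K$, $\phi$ and the data.*

*(a) For every $r$, let $\theta$ have weights $v$ and atoms $\eta_k\in\operatorname{argmax}_\Omega f_k$. Then $F(r,\phi)\le\ell_n(\theta)-J(N)+CK$.*

*(b) Let $\theta\in\Theta_K$ have interior atoms, and put $r_{ik}=w_kg(X_i;\eta_k)/p_\theta(X_i)$. Then $F(r,\phi)\ge\ell_n(\theta)-J(N)-CK$. The constant depends on $\theta$ only through the distance of its atoms from $\partial\Omega$.*

Put $\hat y_j=n^{-1}\sum_iw_j^*g(X_i;\eta_j^*)/p^*(X_i)$. Given a split with $|s|\le K$, divide the $j$th true component into $s_j$ equal copies and pad with zero weights. Part (b) gives
$$\mathcal L_K(\phi)\ge-J(N^s)-CK,\tag{1}$$
where $N^s$ has $s_j$ entries equal to $n\hat y_j/s_j$ for each $j$, and $K-|s|$ zeros.

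For probability vectors $y,u$ of equal length, let
$$Q(y,u)=\min_z\{n\,\mathrm{KL}(y\|z)+K\phi\,\mathrm{KL}(u\|z)\}.$$
The minimizer is $z=(ny+K\phi u)/(n+K\phi)$. For $\phi=\infty$ we set $Q(y,u)=n\,\mathrm{KL}(y\|u)$. With $B_K=n\wedge K\phi$, Pinsker's inequality and the choices $z=u$ and $z=y$ give
$$cB_K\|y-u\|^2\le Q(y,u)\le\min\{n\,\mathrm{KL}(y\|u),\ K\phi\,\mathrm{KL}(u\|y)\}.\tag{2}$$
If the components are partitioned into groups with sizes $s_j\ge0$ and $v$-masses $y_j$, the data processing inequality gives
$$Q(v,u_K)\ge Q(y,s/K),\quad\text{with equality if $v$ is constant on each group.}\tag{3}$$

**Lemma 8.** *(a) For bounded $K$ and $\phi$, uniformly in $N$,*
$$J(N)=(K\phi-\tfrac12)\log n+(\kappa-\phi)\sum_k\log(1+n_k)+\log\phi+\sum_kR_k+O(1),$$
*where $R_k=\log\frac{1+n_k/\phi}{1+n_k}$. If $\phi\ge1$, then $R_k=O(1)$. If $\phi\le1$, then*
$$\max\Big\{0,\ \log\frac1\phi+\log\frac{n_k}{1+n_k}\Big\}\le R_k\le\log\frac1\phi .$$

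*(b) If $\phi\wedge(n/K)\to\infty$, with $K$ allowed to grow, then uniformly in $N$,*
$$J(N)=(1+o(1))Q(v,u_K)+\Pi_K+O(K),$$
*where $\Pi_K=\frac{K-1}2\log(1+\frac n{K\phi})+\frac{mK}2\log(1+\frac nK)$.*

All the probability we need is contained in the next lemma.

**Lemma 9.** *Under A1 and A2, there are events $\mathcal E_n$, with probability tending to one, on which the following hold.*

- **(E1)** $\max_i\|T(X_i)\|\le C\log n$, and $\max_i\sup_\eta g(X_i;\eta)/p^*(X_i)\le n^{1-c_0}$ for some $c_0>0$.
- **(E2)** $n\|\hat y-w^*\|^2\le\log\log n$.
- **(E3)** For fixed $K_{\max}$, $\sup_{\Theta_{K_{\max}}}|n^{-1}\ell_n(\theta)+\mathrm{KL}(p^*\|p_\theta)|=o(1)$.
- **(E4)** $\ell_n(\theta)\le CK\log n-nh^2(\theta)/2$ for all $K\le n$ and $\theta\in\Theta_K$.
- **(E5)** $\ell_n(\theta)\le CK\log\log n$ for all $K$ and $\theta\in\Theta_K$.

Gassiat and van Handel (2013) proved an almost sure bound of type (E5) for location mixtures under moment conditions on density ratios. We give a different proof that covers our setting.

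When $\phi\to0$, Theorem 1 no longer separates the orders $K\ge K^*$. We separate them by deleting a component directly.

**Lemma 10.** *Let $K\ge2$ and $\phi\le\frac14$, and let $n$ exceed a threshold depending only on $K$. If $r$ maximizes $F(\cdot,\phi)$ and some column has $\bar r_k:=\max_ir_{ik}\le\frac12$, then*
$$\mathcal L_K(\phi)\le\mathcal L_{K-1}(\phi)-1/K+n_k\bar r_k .$$

**Lemma 11.** *Suppose P and A hold, $\phi_n\le\frac14$, and $(K^*-1)\log(1/\phi_n)=o(n)$. Then on $\mathcal E_n$, for large $n$, we have $\mathcal L_K(\phi_n)\le\mathcal L_{K^*}(\phi_n)-1/(2K)$ for all $K^*<K\le K_{\max}$.*

## C Proofs of Main Results

### C.1 Proof of Lemma 7

The Hessian of $f_k$ is $-n_k\nabla^2A$.

(a) Since $\Omega$ is convex and $\eta_k$ maximizes $f_k$ on it, $f_k(\eta)\le f_k(\eta_k)-cn_k\|\eta-\eta_k\|^2$. Hence $\int e^{f_k}\pi\le C(1+n_k)^{-m/2}e^{f_k(\eta_k)}$. By Jensen's inequality,
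$$\sum_kr_{ik}\log\frac{v_kg(X_i;\eta_k)}{r_{ik}}\le\log p_\theta(X_i).$$
Summing over $i$ proves the claim.

(b) Restrict the integral to the ball of radius $c(1+n_k)^{-1/2}$ around $\eta_k$. The linear term of $f_k$ averages to zero there. Jensen's inequality therefore gives $\int e^{f_k}\pi\ge c(1+n_k)^{-m/2}e^{f_k(\eta_k)}$. Moreover,
$$\sum_{i,k}r_{ik}\log\frac{g(X_i;\eta_k)}{r_{ik}}=\sum_i\log p_\theta(X_i)-\sum_kn_k\log w_k ,$$
and $\sum_kn_k\log w_k\le\sum_kn_k\log v_k$. ∎

### C.2 Proof of Lemma 8

Uniformly over $x>0$, we have $\log\Gamma(x)=x\log x-x-\beta(x)+O(1)$, where $\beta(x)=\log x-\frac12\log(1+x)$. Substituting into the Dirichlet moment gives
$$J(N)=Q(v,u_K)+\beta(K\phi)-\beta(n+K\phi)+\sum_k\Big\{\beta(n_k+\phi)-\beta(\phi)+\frac m2\log(1+n_k)\Big\}+O(K).\tag{4}$$
The minimizer in $Q(v,u_K)$ is $z_k=(n_k+\phi)/(n+K\phi)$.

(a) We have $0\le n\,\mathrm{KL}(v\|z)\le n\log(1+K\phi/n)\le K\phi$. Since $\phi\log\phi$ is bounded, it follows that
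$$Q(v,u_K)=K\phi\log n-\phi\sum_k\log(1+n_k)+O(1).$$
Up to $O(1)$, the terms $\beta(K\phi)$ and $\beta(n+K\phi)$ equal $\log\phi$ and $\frac12\log n$, and $\beta(n_k+\phi)-\beta(\phi)$ equals $R_k+\frac12\log(1+n_k)$. This gives the expansion. The bounds on $R_k$ are immediate.

(b) It suffices to treat finite $\phi$, since the bounds below pass to the limit $\phi=\infty$. Put $t=n/K$, $\nu=t\wedge\phi$, $x_k=Kv_k$ and $\zeta_k=Kz_k=(tx_k+\phi)/(t+\phi)$. For $x\ge1$ we have $\beta(x)=\frac12\log x+O(1)$, so (4) becomes
$$J=Q+\Pi_K-\sum_ke_k+O(K),\qquad e_k=\frac12\log\frac1{\zeta_k}+\frac m2\log\frac{1+t}{1+tx_k}.$$
Both $(x_k)$ and $(\zeta_k)$ have average one, so $\sum_ke_k\ge0$ by Jensen's inequality. It remains to show that $\sum_ke_k\le o(1)Q+CK$.

Let $\chi(x,y)=x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. Then $Q=\sum_kQ_k$, where $Q_k=t\chi(x_k,\zeta_k)+\phi\chi(1,\zeta_k)\ge0$.

If $x_k\ge\frac14$, then $e_k\le\kappa\log4$. If $x_k<\frac14$, then $Q_k\ge\nu/8$ and $Q_k\ge\phi\{\log(1/\zeta_k)-1\}$. Since $\phi\ge1$, we also have $1+tx_k\ge\zeta_k(t+\phi)/\phi$, and hence $(1+t)/(1+tx_k)\le(1+\nu)/\zeta_k$. Therefore
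$$e_k\le\kappa\log\frac1{\zeta_k}+\frac m2\log(1+\nu)\le\kappa+\Big\{\frac\kappa\phi+\frac{4m\log(1+\nu)}\nu\Big\}Q_k .$$
The expression in braces tends to zero. ∎

### C.3 Proof of Lemma 9

**Step 1: (E1)–(E3).** By A1, a neighborhood of $\Omega$ lies in a polytope whose vertices are natural parameters. Hence $\bar g=\sup_{\eta\in\Omega}g(\cdot;\eta)$ satisfies $\int\bar g\,e^{\varepsilon\|T\|}<\infty$ for some $\varepsilon>0$. Also,
$$|\log g(x;\eta)-\log g(x;\eta')|\le C(1+\|T(x)\|)\|\eta-\eta'\|.\tag{5}$$
It follows that $\mathbb E(\bar g/p^*)^{1+\varepsilon'}<\infty$ for some $\varepsilon'>0$. Markov's inequality and a union bound give (E1). Chebyshev's inequality gives (E2). By (5), $\log(p_\theta/p^*)$ has an integrable envelope. It is continuous in $\theta$, so the uniform law of large numbers gives (E3).

**Step 2: (E4).** Round each atom to an $n^{-2}$-net of $\Omega$, and replace $w$ by $w'\propto(\lceil Knw_k\rceil)_k$. There are at most $n^{CK}$ resulting parameters $\theta'$, and $w_k\le(1+1/n)w_k'$. Thus $\|p_\theta-p_{\theta'}\|_1\le C/n$, which implies $h^2(\theta')\ge h^2(\theta)/2-C/n$. Under (E1), we also have $\ell_n(\theta)\le\ell_n(\theta')+C$.

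Finally, $\mathbb Ee^{\ell_n(\theta')/2}\le e^{-nh^2(\theta')/2}$. Markov's inequality and a union bound over $\theta'$ and $K$ prove (E4).

**Step 3: reduction of (E5) to finite dimension.** Choose $\mathcal X=\{\|T\|\le C\log n\}$ with $\int_{\mathcal X^c}\bar g\le n^{-3}$. All observations lie in $\mathcal X$ with probability tending to one. On $\mathcal X$, replace each $e^{\eta_k^\top T}$ in $p_\theta$ by its Taylor polynomial of degree $O(\log n)$, chosen to have relative error at most $n^{-3}$. Call the result $\tilde p_\theta$, and put
$$U_\theta=(\tilde p_\theta/p^*-1)1_{\mathcal X}.$$
Then $U_\theta\ge-1$ and $|\mathbb EU_\theta|\le Cn^{-3}$.

All the functions $U_\theta$ lie in one linear space of dimension $M\le C(\log n)^m$. By Carathéodory's theorem, each equals $U_{\theta'}$ for some $\theta'\in\Theta_{M+1}$. So it suffices to treat $K\le M+1$. By (E4), we may further restrict to the compact set
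$$\mathcal H=\{\theta\in\Theta_{M+1}:nh^2(\theta)\le C(\log n)^{m+1}\},$$
where smaller orders are padded with zero weights.

For $x\ge-1$ we have $\min(x^2,|x|)\le6(\sqrt{1+x}-1)^2$. Hence $n\mathbb E\min(U_\theta^2,|U_\theta|)\le C(\log n)^{m+1}$ on $\mathcal H$. Define the seminorm
$$\|U\|_n=\Big|\sum_iU(X_i)\Big|+\Big(\sum_iU(X_i)^2\Big)^{1/2}.$$
Use second moments on $\{|U_\theta|\le1\}$ and first moments on its complement. This gives $\mathbb E\|U_\theta\|_n\le C(\log n)^{m+1}$ for $\theta\in\mathcal H$.

**Step 4: a small net.** From $\{U_\theta:\theta\in\mathcal H\}$, choose a basis $(U_l)$ of its span with maximal absolute determinant. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). By Cramer's rule, $U_\theta=\sum_lt_l(\theta)U_l$ with $|t_l(\theta)|\le1$ on $\mathcal H$. With probability tending to one, $\sum_l\|U_l\|_n\le Y:=\lceil(\log n)^{2m+2}\rceil$.

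Let $Z(\theta)=\sum_i\log(1+U_\theta(X_i)/2)$. Since $(1+x/2)^2\ge1+x$, we have $\ell_n(\theta)\le2Z(\theta)+1$. On $[-1,\infty)$, the derivative of $\log(1+x/2)-x/2$ is bounded in absolute value by $|x|/2$. The Cauchy–Schwarz inequality therefore gives, on $\mathcal H$,
$$|Z(\theta)-Z(\theta')|\le(\tfrac12+Y)\|U_\theta-U_{\theta'}\|_n\le2Y^2\max_l|t_l(\theta)-t_l(\theta')|.$$

Extend the coordinate functionals linearly to the whole space. On $\Theta_K$, each $t_l$ is then a polynomial of degree $O(\log n)$ in the $(m+1)K$ variables $(w_ke^{-A(\eta_k)},\eta_k)_k$. A family of $a$ real polynomials of degree at most $b$ in $p$ variables has at most $(Cab)^p$ sign vectors in $\{-,0,+\}^a$ (Warren, 1968; Pollack and Roy, 1993).

Apply this to the polynomials $t_l-j/Y^2$, for integers $|j|\le Y^2$. It partitions $\mathcal H\cap\Theta_K$ into at most $(\log n)^{CK}$ deterministic classes, and $Z$ varies by at most $2$ on each class. A fixed representative satisfies $\mathbb Ee^{Z(\theta)}=(1+\mathbb EU_\theta/2)^n\le2$. A union bound over the representatives and over $K$ proves (E5). ∎

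### C.4 Proof of Lemma 10

Take $k=K$ and $t=n_K$. Let $q$ be the optimal parameter law for $r$, and put $a_{ik}=\exp\mathbb E_q\log\{w_kg(X_i;\eta_k)\}$. Since $r$ is also optimal for $q$,
$$r_{ik}=\frac{a_{ik}}{\sum_la_{il}},\qquad\mathcal L_K(\phi)=\sum_i\log\frac{\sum_ka_{ik}}{p^*(X_i)}-\mathrm{KL}(q\,\|\,\text{prior}).\tag{6}$$

Write $w=((1-w_K)w',w_K)$. Under both $q$ and the prior, $w'$ and $w_K$ are independent. The prior of $w'$ is the symmetric Dirichlet prior of order $K-1$. Use the law of $(w',\eta_1,\dots,\eta_{K-1})$ under $q$ as a trial law for that order, and discard the term $\mathrm{KL}(q_K\|\pi)\ge0$. This yields
$$\mathcal L_K-\mathcal L_{K-1}\le-\sum_i\log(1-r_{iK})+n\mathbb E_q\log(1-w_K)-\mathrm{KL}\big(q_{w_K}\|\,\mathrm{Beta}(\phi,(K-1)\phi)\big).$$

The first term is at most $t+t\bar r_K$. With $n'=n+(K-1)\phi$, the other two terms together equal
$$\log\mathbb E_\phi(1-w_K)^n-\mathrm{KL}\big(\mathrm{Beta}(\phi+t,n'-t)\,\|\,\mathrm{Beta}(\phi,n')\big).$$
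These Beta laws form an exponential family in $t$. Their divergence is therefore $\int_0^tx\{\psi'(\phi+x)+\psi'(n'-x)\}\,dx$, where $\psi$ is the digamma function.

Since $\psi'(x)\ge1/x+1/(2x^2)$,
$$1-x\psi'(\phi+x)\le\frac{\phi^2-x(\frac12-\phi)}{(\phi+x)^2}\le1_{\{x\le4\phi^2\}}.$$
Hence $t$ minus the divergence is at most $4\phi^2\le\phi$. Finally, for large $n$,
$$\log\mathbb E_\phi(1-w_K)^n=\sum_{j=0}^{n-1}\log\Big(1-\frac\phi{K\phi+j}\Big)\le-\frac1K-\phi\sum_{j=1}^{n-1}\frac1{K+j}\le-\frac1K-\phi .$$
Adding these bounds proves the lemma. ∎

### C.5 Proof of Theorem 1

From now on, we fix an arbitrary sequence of samples in $\mathcal E_n$ and an arbitrary sequence $\phi=\phi_n$, and argue deterministically. Because the sequences are arbitrary, the conclusions hold uniformly in $\phi$ and over $\mathcal E_n$. We may also pass to subsequences.

**Step 1: anchors.** Suppose that $\mathcal L_K(\phi)\ge-o(n)$. Let $r$ be optimal, and take $\theta$ from Lemma 7(a). Since $J\ge0$, (E4) forces $h(\theta)\to0$. By compactness and A4, the mixing measure of $\theta$ converges weakly to $G^*$.

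Group the components by their nearest true atom. The group masses $y$ then converge to $w^*$, so the group sizes form a split $s$. In particular $K\ge K^*$, which proves the last assertion of the theorem. The heaviest component of group $j$ has $n_k\ge cn$ and $\eta_k\to\eta_j^*$. We call it an *anchor*. By (E5),
$$\mathcal L_K(\phi)\le-J(N)+C\log\log n.\tag{7}$$

**Step 2: bounded $\phi$.** In Lemma 8(a), consider the contribution $\phi\log n+(\kappa-\phi)\log(1+n_k)$ of component $k$. It equals $\kappa\log n+O(1)$ for an anchor, and it is always at least $(\phi\wedge\kappa)\log n-O(1)$. Using the bounds on $R_k$ as well, we obtain, in the situation of Step 1,
$$J(N)\ge\Lambda_K(\phi)+(\kappa-\phi)_+\sum_{k\text{ not an anchor}}\log(1+n_k)-O(1).\tag{8}$$
Conversely, $J(N^s)=\Lambda_K(\phi)+O(1)$ if we take $s=(1,\dots,1)$ when $\phi\le\kappa$, and any split of size $K$ otherwise.

**Step 3: $\phi\to\infty$.** Now $\Lambda_K(\phi)=\Pi_K+V_K(\phi\wedge n)+O(1)$. We use Lemma 8(b), (2) and (3) in three cases.

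- If $V_K=0$, then $Q\ge0$ for the optimizer. For the split $Kw^*$, (E2) gives $Q(\hat y,w^*)\le C\log\log n$.
- If $V_K>0$ and $\phi=o(n)$, the minimizer $z$ in $Q(y,s/K)$ tends to $w^*$ in the situation of Step 1. Hence $Q(y,s/K)\ge K\phi\,\mathrm{KL}(s/K\|z)\ge(V_K-o(1))\phi$. For a split $s'$ attaining $V_K$, we have $Q(\hat y,s'/K)\le(V_K+o(1))\phi$.
- If $V_K>0$ and $\phi\ge\varepsilon n$, then $Q(y,s/K)\ge cn$ in the situation of Step 1.

**Step 4: conclusion.** If $\Lambda_K(\phi)=o(n)$, then (1) and Steps 2–3 give $\mathcal L_K\ge-(1+o(1))\Lambda_K$. Step 1 therefore applies, and (7) gives the matching upper bound. This proves (i).

If $\Lambda_K(\phi)\ge\varepsilon n$ and $\mathcal L_K\ge-o(n)$ along a subsequence, then Steps 1–3 give $J(N)\ge cn$. This contradicts (7) and proves (ii). ∎

### C.6 Proof of Lemma 11

Fix $K>K^*$. Since $\Lambda_K(\phi)=o(n)$, Steps 1 and 2 above apply. By (1), (7) and (8), a component $k$ that is not an anchor has $n_k\le(\log n)^C$. Jensen's inequality and (E1) then give
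$$a_{ik}\le\frac{n_k+1}n\,\bar g(X_i)\le n^{-c_0+o(1)}p^*(X_i).$$

Let $l$ be the anchor of group $j$. Then $\mathbb E_q\log w_l=\psi(n_l+\phi)-\psi(n+K\phi)\ge-C$. The bounds in the proof of Lemma 7 give $q_l(\eta)\le Cn^{m/2}e^{-cn\|\eta-\eta_l\|^2}$, so $\mathbb E_{q_l}\|\eta-\eta_j^*\|\to0$. By (5) and (E1), $a_{il}\ge n^{-o(1)}g(X_i;\eta_j^*)$ uniformly in $i$.

Summing over the anchors gives $\sum_la_{il}\ge n^{-o(1)}p^*(X_i)$. By (6), $\bar r_k\le n^{-c_0+o(1)}$, and so $n_k\bar r_k\to0$. Lemma 10 yields $\mathcal L_K\le\mathcal L_{K-1}-1/(2K)$. Iterating down to $K^*$ finishes the proof. ∎

### C.7 Proof of Theorem 2

(a) Parameters with interior atoms are dense in $\Theta_K$, and $\mathrm{KL}(p^*\|p_\theta)$ is continuous. Lemmas 7(b) and 8(a), together with (E3), therefore give
$$\mathcal L_K(\phi)\ge-n\Delta_K-(K-1)\log(1/\phi)-o(n)\quad\text{for every }K.$$
At $K=\widehat K$, all optimal counts are at least $1/n$. Otherwise Lemma 10, with $\bar r_k\le n_k$, would give $\mathcal L_K<\mathcal L_{K-1}$. Lemmas 7(a) and 8(a) and (E3) then give
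$$\mathcal L_{\widehat K}(\phi)\le-n\Delta_{\widehat K}-(\widehat K-1)\log(1/\phi)+o(n).$$
Comparing the two displays proves (a).

(b) Theorem 1 excludes $K<K^*$. Pass to a subsequence with $\phi_n\to\phi_\infty\in[0,\infty]$. If $\phi_\infty=0$, then $\tau=0$, and Lemma 11 gives $\widehat K=K^*$. Otherwise,
$$-\mathcal L_K(\phi_n)/\log n\to\lambda_K(\phi_\infty)+\tau V_K .$$
If $\tau=0$, the unique minimizer is $K^*$. If $\tau>0$, then $\phi_\infty=\infty$, and the limit is $\kappa K-\frac12+\tau V_K$.

(c) If $K<K^*$ or $V_K>0$, Theorem 1 gives $\mathcal L_K/\log n\to-\infty$. On the multiples of $D$, the quantity $\Lambda_K$ is $O(\log n)$, and it increases by at least $\frac m2\log n$ from one multiple to the next. Hence $\widehat K=D$. ∎

### C.8 Proof of Corollary 3

Define the increasing function
$$\gamma(a)=\int_0^1\log\frac{a+x}{1+x}\,dx=\log\frac{(a+1)^{a+1}}{4a^a},$$
so that $\tau_0=\kappa/\gamma(K_{\max}-1)$. Let $K^*\ge2$ and $K=K^*+t$ with $t\ge1$. For a split of size $K$, write $s_j=1+t_j$. Then
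$$V_{K^*}-K\,\mathrm{KL}(s/K\|w^*)=K\log K-K^*\log K^*-\sum_js_j\log s_j+\sum_jt_j\log w_j^*.\tag{9}$$

We use two inequalities. First, $\sum_jt_j\log w_j^*\le\sum_jt_j\log(t_j/t)$. This is strict if only one $t_j$ is nonzero, because $w_j^*<1$. Second, $f(x)=(1+x)\log(1+x)-x\log x$ is strictly concave with $f(0)=0$, so $\sum_jf(t_j)\ge f(t)$. This is strict if at least two $t_j$ are nonzero. Therefore
$$V_{K^*}-V_K<K\log K-K^*\log K^*-(1+t)\log(1+t)=\int_0^t\log\frac{K^*+x}{1+x}\,dx\le t\gamma(K^*).$$
For $\tau\le\tau_0$, it follows that $K^*$ uniquely minimizes $\kappa K+\tau V_K$. The same is true when $K^*=1$, since then all $V_K$ vanish. Sufficiency follows from Theorem 2(b), applied along subsequences.

If the conditions fail, one of the following occurs along a subsequence.

- $n^{-1}\log(1/\phi_n)\to\sigma\in(0,\infty]$. Take two true atoms close enough that $\Delta_1<\sigma$. Theorem 2(a) gives $\widehat K=1$.
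- $\phi_n/\log n\to\tau\in(\tau_0,\infty)$. Take $K^*=K_{\max}-1$. By (9), $V_{K^*}-V_{K^*+1}\ge\gamma(K^*)+\log w_1^*$, which exceeds $\kappa/\tau$ when $w_1^*$ is close to one. Theorem 2(b) gives $\widehat K=K^*+1$.
- $\phi_n/\log n\to\infty$. Take $w^*=(\frac13,\frac23)$. Theorem 2(c) gives $\widehat K=3$. ∎

### C.9 Proof of Theorem 4

Put $\xi_0=\kappa K^*-\frac12$ and, for $K\ge1$, $\xi_K=\kappa K-\frac12-\alpha(K-1)/2$. The sequence $(\xi_K)_{K\ge1}$ is strictly increasing. Moreover, $\xi_D<\xi_0$ exactly when $\alpha(D-1)>(m+1)(D-K^*)$. Let $\xi=\xi_0\wedge\xi_D$ if $D\le K_{\max}$, and let $\xi=\xi_0$ otherwise.

Pass to a subsequence on which $\widetilde K=K$ is constant. Choose $\phi_n\le\Phi_n$ attaining the supremum for this order to within $1/n$, and assume that $\phi_n\to\phi_\infty$. Compare with the pair $(K^*,1)$ and, if $D\le K_{\max}$, with the pair $(D,\Phi_n)$. Theorem 1 gives $K\ge K^*$ and
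$$\Lambda_K(\phi_n)\le(\xi+o(1))\log n.\tag{10}$$
Directly from the definition of $\Lambda_K$,
$$\Lambda_K(\phi)\ge\lambda_K(\phi)\log n-O(1)\quad\text{if $\phi$ is bounded or $V_K>0$}.\tag{11}$$

Suppose that $K>K^*$. If $\phi_\infty=0$, then (10) verifies the hypothesis of Lemma 11, which contradicts the optimality of $K$. Hence $\phi_\infty>0$ and $\lambda_K(\phi_\infty)>\xi_0$. Now (10) and (11) force $\phi_\infty=\infty$ and $V_K=0$. Thus $D$ divides $K$, and $\Lambda_K(\phi_n)\ge(\xi_K-o(1))\log n$. By (10), $K=D$ and $\xi_D\le\xi_0$. This proves (ii) and the final assertion.

Under the conditions of (i), $V_{K^*}>0$ and $\xi<\xi_0$. Then (10) and (11) exclude $K=K^*$, so $K=D$. ∎

### C.10 Proof of Corollary 5

Since $V_{K^*}>0$, Theorem 1 and (11) give
$$\max_{K\le K^*}\sup_\phi\mathcal L_K(\phi)\le-(\xi_0-o(1))\log n.\tag{12}$$

(a) Under the mixed prior, the normalized ELBO is $\max_r\log\int e^{F(r,\phi)}H(d\phi)$. For $K\le K^*$, it is bounded by (12). For $K=D$, use the matrix that gives (1) with $s=Dw^*$. This matrix does not depend on $\phi$. By Lemma 8(b) and (E2), it satisfies $F(r,\phi)\ge-(mD/2+o(1))\log n$ uniformly over $\phi\ge n$.

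The ELBO of order $D$ is therefore at least $-(mD/2+\rho+o(1))\log n$. The hypothesis says that $mD/2+\rho<\xi_0$.

(b) Normalize by the density that generates the $n$th sample. Its ratio to $p^*$ tends to one uniformly, so the constants in Lemma 7, (E1), (E2), (E4) and (E5) can be kept fixed. The upper bounds in Section C.5 use only these facts, Lemma 8, and the implication that $h(\theta)\to0$ forces convergence to $G^*$. That implication still holds, and hence so does (12).

Take $\phi=n^{2b}$ and $s=Dw^*$. By (2) and (E2), $Q(\hat y,w^*)\le C\phi\|\hat y-w^*\|^2=O(\log\log n)$. Thus (1) gives
$$\mathcal L_D(\phi)\ge-\{\kappa D-\tfrac12-b(D-1)+o(1)\}\log n,$$
which exceeds the right side of (12) for large $n$. ∎

### C.11 Proof of Theorem 6

**Step 1: control of the group masses.** For a mixture of any order, with mixing measure $G$, let $y_j$ be the mass of the Voronoi cell $W_j$ of $\eta_j^*$. We claim that
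$$\|y-w^*\|\le Ch(\theta).\tag{13}$$
We use polynomial test functions, as in the method of moments (see Wu and Yang, 2020). Every polynomial $P(\eta)$ is the mean of a polynomial in $X\sim\mathcal N(\eta,I_m)$, whose second moment is bounded on $\Omega$. The Cauchy–Schwarz inequality therefore gives $|\int P\,d(G-G^*)|\le C_Ph(\theta)$.

Let $P_0(\eta)=\prod_j\|\eta-\eta_j^*\|^2$. Choose polynomials $b_j$ with $b_j(\eta_l^*)=1_{\{j=l\}}$, and put $P_j=3b_j^2-2b_j^3$. At every true atom, $P_j$ agrees with $1_{W_j}$ and has zero gradient. Hence $|1_{W_j}-P_j|\le CP_0$ on $\Omega$. Since $\int P_0\,dG^*=0$, this proves (13).

**Step 2: reduction to an arithmetic criterion.** Put $\Psi(K)=K\log n+B_K\delta_K^2$. Lemma 8(b) applies uniformly over $K\le\sqrt n$, and in this range $\frac m4K\log n\le\Pi_K\le CK\log n$.

Take a convex combination of (E4) and (E5), with a small fixed weight on (E4). Together with Lemma 7(a), (2), (3) and (13), it gives
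$$-\mathcal L_K\ge c\{K\log n+n\|y-w^*\|^2+B_K\|y-s/K\|^2\}\ge c\Psi(K),\tag{14}$$
where $y$ and $s$ are the group masses and group sizes of the optimizer.

Conversely, suppose that $K=D$ or that $K$ exceeds a sufficiently large constant. Since $\delta_K=O(1/K)$, the vector attaining $\delta_K$ has $s_j/K\ge w_j^*/2$ for all $j$. Then (1), (2) and (E2) give $-\mathcal L_K\le C\Psi(K)$. For every such $K\le\sqrt n$, we conclude that
$$c\Psi(\widehat K)\le-\mathcal L_{\widehat K}\le C\Psi(K).\tag{15}$$

**Step 3: parts (i) and (ii).** If $D<\infty$, then (15) with $K=D$ bounds $\widehat K$ by a constant. Gaussian location mixtures satisfy A4 for every order, so Theorem 2(c) proves (i).

For (ii), suppose that $\delta_K\ge cK^{-1-1/d-\varepsilon}$ for all $K$, where $0\le\varepsilon<1/d$. This holds with $\varepsilon=0$ for badly approximable weights. By the Borel–Cantelli lemma, it holds with every $\varepsilon>0$ for almost all weights.

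Write $M=M_n$. Then $M\to\infty$ and $M\le n^{1/3}$, and the definition of $M$ gives
$$B_MM^{-2-2/d}=M\log n .$$
Dirichlet's simultaneous approximation theorem supplies $K\le M$ with $K\delta_K\le CM^{-1/d}$. The assumed lower bound on $\delta_K$ forces $K\ge cM^{1-d\varepsilon}$. Hence $\Psi(K)\le CM^{1+2d\varepsilon}\log n$, and (15) gives $\widehat K\le CM^{1+2d\varepsilon}$.

If $\widehat K\le M$, then $B_{\widehat K}\ge B_M\widehat K/M$, so
$$\Psi(\widehat K)\ge cM^{1-2\varepsilon}(M/\widehat K)^{1+2/d}\log n .$$
By (15), $M/\widehat K\le CM^{2(d+1)\varepsilon}$. Taking $\varepsilon=0$, or letting $\varepsilon\downarrow0$, proves (ii).

**Step 4: part (iii).** Let $\omega=(\sqrt5-1)/2$, and let $a$ be the integer nearest to $K\omega$. Put
$$\nu(K)=|a^2+aK-K^2|=|a-K\omega|\,(a+K/\omega).$$
This is a positive integer. Since $\omega+1/\omega=\sqrt5$ and $\delta_K=\sqrt2\,|a-K\omega|/K$,
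$$K\delta_K^2=(\tfrac25+o(1))\,\nu(K)^2K^{-3}\qquad(K\to\infty).\tag{16}$$
In particular, $w^*$ is badly approximable.

The positive solutions of $|a^2+aK-K^2|=1$ are exactly the pairs of consecutive Fibonacci numbers (Wasteels, 1902). The value $2$ is impossible, because an even value forces both $a$ and $K$ to be even. Thus, for large $K$, we have $\nu(K)=1$ if $K$ is a Fibonacci number, and $\nu(K)\ge3$ otherwise.

Since $\phi\le n^{4/5}$, we have $\phi=M^4\log n$ and $M\phi=o(n)$. Write $K=\widehat K$. By Step 3, $K\asymp M$ and $-\mathcal L_K=O(M\log n)$. Then (14) gives $\|y-s/K\|=O(M^{-2})$ and $\|y-w^*\|=o(M^{-2})$. Consequently, the minimizer in $Q(y,s/K)$ is $z=w^*+o(M^{-2})$.

Expand $\mathrm{KL}(s/K\|z)$ to second order, and apply Lemmas 7(a) and 8(b) and (E5). With $c_*=1/(4w_1^*w_2^*)$, this gives
$$-\mathcal L_K\ge\Pi_K+c_*\phi K\delta_K^2-o(M\log n).$$

Suppose that $K$ is not a Fibonacci number, and let $K'$ be the largest Fibonacci number below it. By (E2), $\hat y=w^*+o(M^{-2})$. So (1), (2) and the same expansion give
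$$-\mathcal L_{K'}\le\Pi_{K'}+c_*\phi K'\delta_{K'}^2+o(M\log n).$$
Since $K'<K$ and $K'\asymp K$, we have $\Pi_{K'}\le\Pi_K+O(M)$. Also, $(K/K')^3\le\omega^{-3}+o(1)$ and $\omega^{-3}<4.3$, whereas $\nu(K)^2\ge9$. By (16), $K'\delta_{K'}^2\le\frac12K\delta_K^2$ and $\phi K\delta_K^2\ge cM\log n$.

Therefore $\mathcal L_{K'}>\mathcal L_K$ for large $n$, which contradicts $K=\widehat K$. ∎
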